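# Implicit Politex: Minimax-Optimal Policy Optimization for Constrained MDPs with an Inexact Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted constrained Markov decision processes (CMDPs) with effective horizon $H=1/(1-\gamma)$, in which policies are evaluated by a critic with bias $\varepsilon$ and zero-mean noise of size $\sigma$. For one constraint with Slater constant $\zeta$, Jain et al. (2022) bound the average optimality gap of Coin Betting Politex by $\tilde O\big(\frac{H^3}{\zeta\sqrt T}+\frac{H^2(\varepsilon+\sigma)}{\zeta}\big)$. We introduce **Implicit Politex (IMP)**, whose optimality gap and constraint violation, averaged over all $T$ evaluated policies, are both
$$\tilde O\Big(\frac{H^2}{T}+\frac{H\sigma}{\sqrt T}+H\varepsilon\Big).$$
The bound needs no Slater condition, is logarithmic in the number of constraints, and uses only unregularized action-value estimates. Each of its three terms has a matching lower bound. If $\varepsilon$ is unknown, IMP has nothing to tune, and the last term of the optimality gap becomes $H^2\varepsilon/\zeta$. We prove that this is unavoidable. With linear function approximation, one trajectory per core pair and iteration suffices, and misspecification causes no constraint violation once $\zeta$ is large enough.

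## 1 Introduction

A CMDP (Altman, 1999) asks for a policy that maximizes one discounted return while keeping other returns above given thresholds. Policy optimization methods solve it by repeatedly evaluating a policy and improving it. In large problems the evaluation is inexact: function approximation makes it biased, and sampling makes it noisy.

Earlier guarantees fall into two groups. The first group uses *ordinary action-value functions* and converges at rate $1/\sqrt T$ (Ding et al., 2020; Xu et al., 2021). It includes the Coin Betting Politex (CBP) algorithm of Jain et al. (2022), which removes step-size tuning and applies whenever the action-value functions of all policies are nearly linear. Tian et al. (2024) treat the same function class with local simulator access, also at a $1/\sqrt T$ iteration rate.

The second group is faster, but evaluates *regularized* value functions. Liu et al. (2021) and Li et al. (2021) obtain $\tilde O(1/T)$ rates under Slater's condition. Ying et al. (2022) and Gladin et al. (2023) obtain geometric rates for the output policy under further coverage assumptions. Lu et al. (2026) give last-iterate rates with function approximation. These methods need a critic for entropy or KL rewards, which the model of Jain et al. does not supply.

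The table compares the closest bounds, up to logarithms. There are $n$ constraints, $\lambda^*$ is the optimal multiplier, and $\varepsilon_0\le\varepsilon$ is the bias in the estimated constraint values.

| Method | Optimality gap | Constraint violation |
|---|---|---|
| CBP, $n=1$ | $\frac{H^3}{\zeta\sqrt T}+\frac{H^2(\varepsilon+\sigma)}{\zeta}$ | $\frac{H^2}{\sqrt T}+H(\varepsilon+\sigma)$ |
| Liu et al. (2021), exact regularized critic | $\frac{nH^5}{T}$ | $\frac{\Vert\lambda^*\Vert\sqrt n H^3}{T}$ |
| IMP, $\varepsilon$ unknown | $\frac{H^2}{T}+\frac{H\sigma}{\sqrt T}+\frac{H^2\varepsilon}{\zeta}$ | $\frac{H^2}{T}+\frac{H\sigma}{\sqrt T}+\varepsilon_0+[4H\varepsilon-\zeta]_+$ |
| IMP, $\varepsilon$ known | $\frac{H^2}{T}+\frac{H\sigma}{\sqrt T}+H\varepsilon$ | $\frac{H^2}{T}+\frac{H\sigma}{\sqrt T}+H\varepsilon$ |

**CONTRIBUTIONS:** *We determine, up to logarithms, the best possible guarantee in the evaluation model of Jain et al.*

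**Primal-Dual Framework without Slater's Condition:** Section 3 replaces the fixed dual radius $2H/\zeta$ of Jain et al. by a doubling rule. As a result, the optimization and sampling errors are no longer divided by $\zeta$ (Theorem 3.1).

**Instantiating the Framework:** Section 4 shows that policy evaluation is locally $O(H)$-Lipschitz in a total-variance norm, against $O(H^2)$ in the maximum norm. An implicit policy update with step size of order $1/H$ can therefore be computed from $O(\log T)$ evaluations. A thresholding rule stops the noise from being amplified, and a longer final step pays for the intermediate evaluations.

**Handling Linear Function Approximation:** Section 5 gives the main guarantee (Theorem 5.1). With $d$ features and $m$ trajectories per core pair, the sampling term of the optimality gap falls from $H^3\sqrt{d/m}/\zeta$ to $H^2\sqrt{d/(mT)}$ (Corollary 5.3).

**Lower Bounds:** Section 6 shows that all three terms are necessary, as is the price of not knowing $\varepsilon$ (Theorem 6.1).

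## 2 Problem Formulation

The state space $\mathcal S$ is countable and the action space $\mathcal A$ is finite. The transition kernel is $P$ and the initial distribution is $\rho$. The reward $c_0=r$ and the constraint rewards $c_1,\dots,c_n$ map $\mathcal S\times\mathcal A$ to $[0,1]$.

For a stationary policy $\pi$ and a bounded reward $f$, we write $V_f^\pi$ and $Q_f^\pi$ for the discounted value functions and set $J_f(\pi)=\mathbb E_{s\sim\rho}V_f^\pi(s)$. The subscript $i$ abbreviates $c_i$. Given thresholds $b_i\in[0,H]$, the problem is
$$\max_\pi J_0(\pi)\quad\text{subject to}\quad J_i(\pi)\ge b_i,\quad i=1,\dots,n .$$
We assume it has an optimal feasible policy $\pi^*$. For the analysis, fix a policy $\pi^\circ$ and a number $\zeta\ge0$ with $J_i(\pi^\circ)\ge b_i+\zeta$ for all $i\ge1$. The choice $\pi^\circ=\pi^*$, $\zeta=0$ is allowed. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

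**Assumption 2.1 ($(\varepsilon,\varepsilon_0,\sigma)$-critic).** At iteration $t$ the algorithm submits a stationary policy $\pi_t$ and receives
$$\hat Q_i=Q_i^{\pi_t}+\beta_i+\xi_i\quad(0\le i\le n),\qquad \hat J_i=J_i(\pi_t)+\beta_i'+\xi_i'\quad(1\le i\le n).$$
The biases are arbitrary subject to $\|\beta_i\|_\infty\le\varepsilon$ and $|\beta'_i|\le\varepsilon_0\le\varepsilon$. Every coordinate of $\xi_i$ and $\xi'_i$ is at most $\sigma$ in absolute value and has mean zero given the past and $\pi_t$. The coordinates may be correlated.

The hypothesis $\|\hat Q_i-Q_i^{\pi_t}\|_\infty\le\varepsilon$ of Jain et al. is the case $\sigma=0$, $\varepsilon_0=\varepsilon$, with $\hat J_i$ computed from $\hat Q_i$. Separating bias from noise follows Lan (2023).

We keep the performance measures of Jain et al., which charge the algorithm for every policy it evaluates:
$$\mathtt{OG}=\frac1T\sum_{t=1}^T\big[J_0(\pi^*)-J_0(\pi_t)\big],\qquad \mathtt{CV}=\max_{i\ge1}\Big[\frac1T\sum_{t=1}^T\big(b_i-J_i(\pi_t)\big)\Big]_+ .$$
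These are also the gap and the violation of the uniform mixture of $\pi_1,\dots,\pi_T$. Throughout, $T\ge2$ and $L=\lceil\log_2T\rceil$.

## 3 Primal-Dual Framework

Fix a tolerance $\alpha\ge0$ (by default $\alpha=0$) and let $b_i'=b_i-\alpha$. Divide the iterations into $N=\lfloor T/B\rfloor$ *blocks* of length $B$. Any policy may be used in the leftover iterations.

Let $\bar J_i^j$ be the average of $J_i$ over the policies of block $j$, and let $g_i^j=b_i'-\bar J_i^j$ for $i\ge1$. In block $j$, a primal-dual procedure with radius $U$ uses a multiplier $\lambda^j\in\mathbb R^n_+$ with $\|\lambda^j\|_1\le U$, and it produces estimates $\hat g_i^j$. Put $g_0^j=\hat g^j_0=0$. For a set $I$ of consecutive blocks, the observed violation is
$$\hat D(I)=\max_{0\le i\le n}\sum_{j\in I}\hat g_i^j\ \ge0 .$$

**Doubling rule with threshold $R$.** Blocks are grouped into *epochs*, and the first epoch has $U=1$. After each block, let $I$ be the set of blocks in the current epoch. If $\hat D(I)\ge3R$ and $U<T$, double $U$ and restart the procedure in a new epoch.

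For an error level $E\ge0$, define the *joint regret*
$$\mathcal R(\pi,I)=\sum_{j\in I}\Big[J_0(\pi)-\bar J_0^j-E+\sum_{i\ge1}\lambda_i^j\big(J_i(\pi)-b_i'-E\big)\Big]+U\hat D(I).$$

**Theorem 3.1.** *Let $R\ge H+E$, and suppose that a run of the doubling rule satisfies:*

1. *$\mathcal R(\pi,I)\le UR$ for $\pi\in\{\pi^*,\pi^\circ\}$ and every initial segment $I$ of every epoch, where $U$ is the radius of that epoch;*
2. *$\hat g_i^j\le R$ for all $i,j$, and $\sum_{j=1}^N(g_i^j-\hat g_i^j)\le N\varepsilon_0+R$ for all $i$.*

*Then*
$$\mathtt{OG}\le\frac{2BR}{T}+E+\frac{H[E-\alpha]_+}{\zeta},\qquad \mathtt{CV}\le\frac{(4L+6)BR}{T}+\alpha+\varepsilon_0+[E-\alpha-\zeta]_+ .$$

The idea is that an epoch ending with a large violation must have earned surplus reward, and the surplus pays for the next epoch. In online convex optimization, Slater's condition has been removed by other means (Sinha and Vaze, 2024; Yu et al., 2026). Castiglioni et al. (2022) also change phase when the observed violation crosses a threshold. All proofs are in the appendix.

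## 4 Instantiating the framework

We now build a procedure that meets the conditions of Theorem 3.1 with $R=\tilde O(H^2+H\sigma\sqrt T)$ and $E=4H\varepsilon$.

### 4.1 Stability of policy evaluation

Fix a base policy $\mu$, and let $\mathsf G=(I-\gamma P_\mu)^{-1}$ act on bounded functions of the state. For bounded $M,M':\mathcal S\times\mathcal A\to\mathbb R$, let $\mathrm{sd}(M)(s)$ and $\mathrm{cov}(M,M')(s)$ denote the standard deviation and covariance under $a\sim\mu(\cdot|s)$. Define
$$|M|_s^2=\big(\mathsf G\,\mathrm{sd}(M)^2\big)(s),\qquad \|M\|_*=\sup_s|M|_s,$$
$$\langle M,M'\rangle_\rho=\mathbb E_{s\sim\rho}\big(\mathsf G\,\mathrm{cov}(M,M')\big)(s),\qquad |M|_\rho^2=\langle M,M\rangle_\rho .$$
The three seminorms satisfy $|M|_\rho\le\|M\|_*\le\sqrt H\,\|\mathrm{sd}(M)\|_\infty$. Define also the bilinear map
$$\Gamma(u,M)(s,a)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\big(\mathsf G\,\mathrm{cov}(u,M)\big)(s').$$

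**Lemma 4.1.** *For any reward $f$ with values in $[0,1]$, any bounded $u,M$ and any state $s$,*
$$\|Q_f^\mu\|_*\le H,\qquad\|\Gamma(u,M)\|_\infty\le\|u\|_*\|M\|_*,\qquad|\Gamma(u,M)|_s\le4\|u\|_*|M|_s .$$

The first inequality is a law-of-total-variance bound in the spirit of Azar et al. (2013). The third is a Markov-chain form of Émery's inequality for BMO martingales. We prove it with the Bellman-function argument for the Carleson embedding due to Nazarov, Treil and Volberg. Picard iteration in BMO norms is known from quadratic backward stochastic differential equations (Tevzadze, 2008).

Let $\mu[u]$ be the policy with
$$\mu[u](a|s)\propto\mu(a|s)\big[1+u(s,a)-\langle\mu(\cdot|s),u(s,\cdot)\rangle\big]_+ .$$
Call $u$ *admissible* if $\|u\|_*\le1/40$ and $\max_au(s,a)-\min_au(s,a)\le1$ for all $s$. For admissible $u$, neither the positive part nor the normalization has any effect.

**Lemma 4.2.** *Let $u,u'$ be admissible, let $\pi=\mu[u]$ and $\pi'=\mu[u']$, and let $f$ take values in $[0,1]$. Then:*

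1. $J_f(\pi)-J_f(\mu)=\langle u,Q_f^\pi\rangle_\rho$;
2. $|Q_f^\pi-Q_f^\mu|_\rho\le\frac19|Q_f^\mu|_\rho$ *and* $\|Q_f^\pi\|_*\le\frac{10}9H$;
3. $\|Q_f^\pi-Q_f^{\pi'}\|_*\le5H\|u-u'\|_*$ *and* $\|Q_f^\pi-Q_f^{\pi'}\|_\infty\le2H\|u-u'\|_*$.

### 4.2 Controlling the primal and dual regret

Set
$$B=2L+4,\qquad Z=H+2L\sigma\sqrt T,\qquad\eta=\frac1{400Z}.$$
The procedure maintains a base policy $\mu$ and a distribution $q$ on $\{0,\dots,n\}$. Both are uniform at the start of an epoch. A block has four steps.

**Step 1 (dual prediction).** Submit $\mu$. Put $h_0=0$, $h_i=b_i'-\hat J_i$, and $p_i\propto q_ie^{\eta h_i}$. The multipliers are $\lambda_i=Up_i$ for $i\ge1$, and the block's reward is
$$f=\tfrac12\Big(\frac rU+\sum_{i\ge1}p_ic_i\Big)\in[0,1].$$

**Step 2 (implicit step).** Let $M_0=0$. For $k=0,\dots,L$, submit $\pi^k=\mu[\eta M_k]$. Combine the critic's answers with the weights of $f$ to get an estimate $\hat Q^k$ of $Q^k:=Q_f^{\pi^k}$. Then, state by state, set
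$$M_{k+1}=M_k+\Big[1-\frac{2k\sigma}{\mathrm{sd}(\hat Q^k-M_k)}\Big]_+(\hat Q^k-M_k),\tag{1}$$
leaving $M_k$ unchanged where the denominator is zero.

**Step 3 (long step).** Submit $\pi^+=\mu[4\eta M_L]$ a total of $L+2$ times.

**Step 4 (update).** Let $\hat g_i$ be $b_i'$ minus the average of the block's $B$ estimates $\hat J_i$. In this average, replace the estimate from Step 1 by the one obtained for $\pi^0=\mu$. The next block starts from
$$\mu'(a|s)\propto\mu(a|s)e^{\eta\hat Q^L(s,a)},\qquad q_i'\propto q_ie^{\eta\hat g_i}.$$

The update of $\mu$ is that of Politex (Abbasi-Yadkori et al., 2019), and the dual player runs optimistic exponential weights (Rakhlin and Sridharan, 2013). Computing an implicit step by fixed-point iteration follows Nemirovski (2004) and Piliouras et al. (2022).

Two features are specific to our problem. The threshold in (1) grows by $2\sigma$ per call, so fresh noise alone never moves $M_k$. Step 3 earns enough extra reward to cover both the intermediate policies and the dual player's prediction error.

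For a given block, let
$$e=\frac\varepsilon2\Big(\frac1U+\sum_{i\ge1}p_i\Big)\le\varepsilon,\qquad y=|Q_f^\mu|_\rho .$$
Thus $e$ bounds the bias of $\hat Q^k$. Let $\bar J_f$ be the block average of $J_f$. Let $\nu_\pi$ be the normalized discounted state occupancy of $\pi$, and put $K_\pi(\mu)=\mathbb E_{s\sim\nu_\pi}\mathrm{KL}(\pi(\cdot|s)\,\|\,\mu(\cdot|s))$. In the next two lemmas, assume $T\ge H$ and $\varepsilon\le1$.

**Lemma 4.3 (primal).** *For every fixed policy $\pi$ and every block,*
$$J_f(\pi)-\bar J_f\le\frac H\eta\big[K_\pi(\mu)-K_\pi(\mu')\big]-\frac\eta4y^2+\frac{2HZ}{5T}+\frac52He+HX_\pi ,$$
*where $|X_\pi|\le2\sigma$ and $X_\pi$ has mean zero given the earlier blocks.*

**Lemma 4.4 (dual).** *For every initial segment $I$ of an epoch,*
$$\hat D(I)\le\frac{\log(n+1)}\eta+\sum_{j\in I}\Big[\langle p^j,g^j\rangle+\frac\eta4y_j^2+\frac{HZ}{5T}+3e_j+Y^j\Big],$$
*where $|Y^j|\le\sigma$ and $Y^j$ has mean zero given the earlier blocks.*

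The negative $y^2$ term in the primal bound absorbs the positive one in the dual bound. This is the source of the $1/T$ rate.

## 5 Putting everything together

### 5.1 IMP Algorithm

> **Algorithm 1: Implicit Politex**
>
> **Input:** iterations $T$, confidence $\delta\in(0,1)$, noise level $\sigma$, tolerance $\alpha$ (default $0$).
>
> 1. Set $\ell=\log\big(|\mathcal A|(n+2)T^2/\delta\big)$, $R=3H\ell/\eta$ and $U=1$. Let $\mu$ and $q$ be uniform.
> 2. For each of $\lfloor T/B\rfloor$ blocks:
>    - Run Steps 1–4.
>    - If the current epoch has $\hat D\ge3R$ and $U<T$, double $U$, reset $\mu$ and $q$ to uniform, and start a new epoch.
> 3. Submit $\mu$ in the remaining iterations.

### 5.2 Theoretical Guarantee

**Theorem 5.1.** *Under Assumption 2.1, with probability at least $1-\delta$, IMP satisfies*
$$\mathtt{OG}\le\Delta_T+4H\varepsilon+\frac{H[4H\varepsilon-\alpha]_+}{\zeta},\qquad\mathtt{CV}\le\Delta_T+\alpha+\varepsilon_0+[4H\varepsilon-\alpha-\zeta]_+ ,$$
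*where*
$$\Delta_T=\frac{(4L+6)BR}T=O\Big(\frac{\ell^3H^2}T+\frac{\ell^4H\sigma}{\sqrt T}\Big).$$
*In particular:*

- *With $\alpha=0$, which requires no knowledge of $\varepsilon$ or $\zeta$,*
$$\mathtt{OG}\le\Delta_T+8H^2\varepsilon/\zeta,\qquad \mathtt{CV}\le\Delta_T+\varepsilon_0+[4H\varepsilon-\zeta]_+ .$$
- *With $\alpha=4H\varepsilon$, every feasible CMDP has $\max\{\mathtt{OG},\mathtt{CV}\}\le\Delta_T+5H\varepsilon$.*

The bound has the same three-term shape as that of stochastic mirror-prox for monotone problems (Juditsky et al., 2011). That result does not apply here, because the Lagrangian is not concave in the policy.

With an exact critic, Theorem 5.1 gives $\tilde O(H^2/T)$. This improves the $\tilde O(nH^5/T)$ gap of Liu et al. (2021, Corollary 1) and the $\tilde O(H^{3.5}/T)$ rate of Li et al. (2021, Corollary 1). Both assume Slater's condition, and the latter also assumes uniform ergodicity.

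### 5.3 Linear function approximation

We adopt the setting of Jain et al., including simulator access and a given optimal design.

**Assumption 5.2.** A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\inf_\theta\|Q_i^\pi-\langle\theta,\phi\rangle\|_\infty\le\varepsilon_b$ for all stationary $\pi$ and all $i$. We are given a distribution $\omega$ on a set $\mathcal C$ of at most $d(d+1)/2$ pairs such that $G_\omega=\sum_{x\in\mathcal C}\omega(x)\phi(x)\phi(x)^\top$ is invertible and $\sup_x\|\phi(x)\|_{G_\omega^{-1}}\le\sqrt d$.

To evaluate a policy, run $m$ trajectories from each pair in $\mathcal C$ and $m$ from $\rho$. A trajectory stops at each visited pair with probability $1-\gamma$ and reports $H$ times the reward vector of that pair. The averages from $\rho$ give $\hat J_i$. The $\omega$-weighted least-squares fit to the averages on $\mathcal C$ gives $\hat Q_i$.

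All policy updates act state by state. Hence $\pi_t(\cdot|s)$ can be recomputed from the stored regression coefficients in time independent of $|\mathcal S|$.

**Corollary 5.3.** *Let Assumption 5.2 hold and let $m\ge1$. Put $\iota=\log\big(4(n+1)(|\mathcal C|+1)Tm/\delta\big)$ and run IMP with $\sigma=H\sqrt{2d\iota/m}$. With probability at least $1-2\delta$, the bounds of Theorem 5.1 hold with*
$$\varepsilon=(1+\sqrt d)\varepsilon_b,\qquad\varepsilon_0=0,\qquad\Delta_T=\tilde O\Big(\frac{H^2}T+H^2\sqrt{\frac d{mT}}\Big).$$
*In particular, if $\alpha=0$ and $\zeta\ge4H(1+\sqrt d)\varepsilon_b$, then $\mathtt{CV}\le\Delta_T$.*

The violation bound for CBP retains a term $H\sqrt d\,\varepsilon_b+H^2\sqrt{d/m}$ for every $T$ and $\zeta$. When $\varepsilon_b=0$, the guarantee for CBP needs a number of trajectories that is quartic in the inverse accuracy. The guarantee of Tian et al. (2024) is cubic, under weaker simulator access. Ours is quadratic. Liu et al. (2025) obtain a quadratic bound with better horizon dependence, under the stronger assumption of linear transitions.

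## 6 Lower Bounds

**Theorem 6.1.** *Let $H\ge4$, $n=1$ and $x=\min\{1,\max(\varepsilon,\sigma/\sqrt T)\}$. Fix any possibly randomized algorithm. In parts (a)–(c) it may know $\varepsilon$, $\sigma$ and $\zeta$. For each part there are a finite CMDP and an $(\varepsilon,\varepsilon,\sigma)$-critic with the stated property.*

*(a) If $\varepsilon>0$: the CMDP has $\lceil2H^2/\min(\varepsilon,1)\rceil$ actions, and $\mathtt{OG}\ge\frac1{16}\min\{H,H^2/T\}$ with probability at least $3/4$.*

*(b) The CMDP has two actions, and $\mathtt{OG}\ge Hx/32$ with probability at least $3/4$.*

*(c) If $0<\zeta\le H/4$: the CMDP has four actions and Slater constant $\zeta$, and $\mathtt{CV}+\frac\zeta H\mathtt{OG}\ge Hx/32$ with probability at least $3/4$.*

*(d) Let $\sigma=0$, $0<\varepsilon\le1$ and $H\varepsilon/16\le\zeta\le H/4$. Suppose the algorithm is given neither $\varepsilon$ nor $\zeta$. Suppose also that, with an exact critic, it attains $\mathtt{CV}\le H\varepsilon/64$ with probability at least $3/4$ on every feasible four-action CMDP. Then on a CMDP with Slater constant $\zeta$, $\mathtt{OG}\ge H^2\varepsilon/(32\zeta)$ with probability at least $1/2$.*

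Take $\varepsilon\ge1/T$ and CMDPs with at most $\lceil2H^2T\rceil$ actions. By Theorem 5.1 and parts (a) and (b), the minimax value of $\max\{\mathtt{OG},\mathtt{CV}\}$ is
$$\tilde\Theta\Big(\min\Big\{H,\ \frac{H^2}T+\frac{H\sigma}{\sqrt T}+H\varepsilon\Big\}\Big).$$
Parts (c) and (d) account for the term $H^2\varepsilon/\zeta$ in the default version of IMP. It is paid by every method that keeps the violation well below $H\varepsilon$. It is also paid by every method that does not know $\varepsilon$ and converges when the critic is exact.

## 7 Conclusion

IMP attains the optimal dependence on the horizon, the number of evaluations, the noise and the bias, up to logarithms.

The result has four limitations:

- It needs finitely many actions and pays $\log|\mathcal A|$, whereas CBP adapts to the KL divergence between $\pi^*$ and a prior.
- It concerns averages and gives no last-iterate guarantee.
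- The $H^2/T$ lower bound charges all evaluated policies, so it does not exclude faster convergence of a selected output.
- The constants are not optimized, and we report no experiments.

---

# Supplementary material

**Organization of the Appendix.** Appendix A proves the upper bounds in the order they were stated. Appendix B proves Theorem 6.1.

## A Main Proofs

### A.1 Proof of Theorem 3.1

The leftover iterations add at most $BH\le BR$ to each cumulative quantity.

*Optimality gap.* Let $\vartheta=[E-\alpha]_+/\zeta$. If $\vartheta>1$, the claim follows from $\mathtt{OG}\le H$. Otherwise, average condition 1 for $\pi^*$ and $\pi^\circ$ with weights $1-\vartheta$ and $\vartheta$. The coefficient of each $\lambda_i^j$ is then at least $\vartheta\zeta+\alpha-E\ge0$. Writing $x_j=J_0(\pi^*)-\vartheta H-E-\bar J_0^j$, we get for each epoch $I$
$$\sum_{j\in I}x_j\le U\big(R-\hat D(I)\big).$$
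An epoch that ends by doubling contributes at most $-2UR$. The last epoch contributes at most $UR$. If its radius exceeds 1, the preceding epoch had radius $U/2$ and contributed at most $-UR$. Hence $\sum_{j\le N}x_j\le R$. Multiplying by $B/T$ and adding the leftover iterations gives the bound.

*Constraint violation.* There are at most $L+1$ epochs. An epoch with $U<T$ has $\hat D<3R$ before its last block, so it ends with $\hat D\le4R$. At most one epoch has $U\ge T$. For that epoch, condition 1 with $\pi^\circ$ gives
$$\hat D(I)\le R+\frac{N(H+E)}U+N[E-\alpha-\zeta]_+\le2R+N[E-\alpha-\zeta]_+ .$$
Summing over epochs and using condition 2,
$$\sum_{j\le N}g_i^j\le(4L+5)R+N\big(\varepsilon_0+[E-\alpha-\zeta]_+\big).$$
Since $b_i-\bar J_i^j=g_i^j+\alpha$, the claim follows. ∎

### A.2 Proof of Lemma 4.1

Let $\varphi$ be any bounded reward, with value functions $V,Q$ under $\mu$. Jensen's inequality gives $(Q-\varphi)^2=(\gamma PV)^2\le\gamma P(V^2)$, so $Q^2\le2\varphi Q+\gamma P(V^2)$. Average over $a\sim\mu$ and subtract $V^2$:
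$$\mathrm{sd}(Q)^2\le2\langle\mu,\varphi Q\rangle-(I-\gamma P_\mu)V^2 .$$
The operator $\mathsf G$ preserves order, so
$$\mathsf G\,\mathrm{sd}(Q)^2\le2\,\mathsf G\langle\mu,\varphi Q\rangle-V^2.\tag{2}$$
For $\varphi=f\in[0,1]$, the right side is at most $2HV-V^2\le H^2$. This is the first claim. The second follows from $|\mathrm{cov}(u,M)|\le\mathrm{sd}(u)\,\mathrm{sd}(M)$ and the Cauchy–Schwarz inequality.

For the third claim, let
$$\varphi=\mathrm{cov}(u,M),\qquad W=\mathsf G|\varphi|,\qquad\Xi=\mathsf G(|\varphi|W).$$
The action-value function of the state reward $\varphi$ is $\varphi+\Gamma(u,M)$, which has the same standard deviation as $\Gamma(u,M)$. Its state-value function is bounded in absolute value by $W$. So (2) gives
$$|\Gamma(u,M)|_s^2\le2\,\Xi(s).\tag{3}$$

Put $v=\mathrm{sd}(u)^2$, $\Sigma=\mathsf Gv$ and $\kappa=\|u\|_*^2$. We may assume $\kappa>0$, and we have $0\le\Sigma\le\kappa$. The function $\psi(w,t)=w^2/(\kappa+t)$ is convex on $t\ge0$ and vanishes at the origin. Let $\Psi=\psi(W,\Sigma)$. Apply Jensen's inequality, placing the missing mass $1-\gamma$ at the origin, and then the tangent-plane inequality:
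$$\gamma P_\mu\Psi\ge\psi(\gamma P_\mu W,\gamma P_\mu\Sigma)=\psi(W-|\varphi|,\Sigma-v)\ge\Psi-\frac{2W|\varphi|}{\kappa+\Sigma}+\frac{W^2v}{(\kappa+\Sigma)^2}.$$
Therefore
$$\frac{W^2v}{4\kappa^2}\le\frac{2W|\varphi|}\kappa-(I-\gamma P_\mu)\Psi .$$
Applying $\mathsf G$ and using $\Psi\ge0$ gives $\mathsf G(W^2v)\le8\kappa\,\Xi$. By Cauchy–Schwarz,
$$\Xi(s)\le\mathsf G\big(\mathrm{sd}(M)\,W\sqrt v\big)(s)\le|M|_s\sqrt{8\kappa\,\Xi(s)} .$$
Since $\Xi$ is finite, $\Xi(s)\le8\kappa|M|_s^2$. Substituting in (3) finishes the proof. ∎

### A.3 Proof of Lemma 4.2

We drop the subscript $f$. For admissible $u$ and any $M$, we have $\langle\pi,M\rangle=\langle\mu,M\rangle+\mathrm{cov}(u,M)$ at every state. Hence $V^\pi=\langle\mu,f\rangle+\gamma P_\mu V^\pi+\mathrm{cov}(u,Q^\pi)$, that is,
$$V^\pi=V^\mu+\mathsf G\,\mathrm{cov}(u,Q^\pi),\qquad Q^\pi=Q^\mu+\Gamma(u,Q^\pi).$$
The first identity gives part 1.

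The second identity and Lemma 4.1 give $|Q^\pi-Q^\mu|_s\le\frac1{10}|Q^\pi|_s$. So $|Q^\pi|_s\le\frac{10}9|Q^\mu|_s\le\frac{10}9H$ and $|Q^\pi-Q^\mu|_s\le\frac19|Q^\mu|_s$. Squaring the last inequality and averaging over $s\sim\rho$ completes part 2.

Finally, $F=Q^\pi-Q^{\pi'}$ satisfies $F=\Gamma(u-u',Q^\pi)+\Gamma(u',F)$. Lemma 4.1 yields $\|F\|_*\le\frac{40}9H\|u-u'\|_*+\frac1{10}\|F\|_*$, so $\|F\|_*\le5H\|u-u'\|_*$. It also yields $\|F\|_\infty\le(\frac{10}9+\frac5{40})H\|u-u'\|_*$. ∎

### A.4 Estimates for one block

Assume $T\ge H$ and $\varepsilon\le1$. Let $\tau=2L\sigma$ and $z=\sqrt H(\tau+e)$. Then $z\le Z$ and $\tau\le Z/\sqrt T$. Since $\eta H\le\eta Z=1/400$ and $e\le1$,
$$\eta z^2\le2\eta H\Big(\frac{Z^2}T+e^2\Big)\le\frac1{200}\Big(\frac{HZ}T+e\Big).\tag{4}$$

**Lemma A.1.** *The functions $\eta M_k$ and $4\eta M_k$ are admissible for $0\le k\le L$. Moreover:*

1. $\mathrm{sd}(\hat Q^L-M_L)\le Z/\sqrt T+3\sqrt H\,e$ *at every state;*
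2. $\bar J_f-J_f(\pi^L)\ge\eta\,(y^2/4-70z^2)$;
3. $|\bar J_i-J_i(\mu)|\le(y+z)/80$ *for all $i$.*

*Proof.* By (1), at every state,
$$\mathrm{sd}(\hat Q^k-M_{k+1})\le2k\sigma,\qquad\mathrm{sd}(M_{k+1}-M_k)=\big[\mathrm{sd}(\hat Q^k-M_k)-2k\sigma\big]_+ .\tag{5}$$
Also $\|\hat Q^k-Q^k\|_\infty\le\sigma+e$. Thus $\mathrm{sd}(M_k-Q^{k-1})\le\tau+e$ for $1\le k\le L$, and so
$$\|M_k-Q^{k-1}\|_*\le z.\tag{6}$$

*Admissibility.* At each state, $M_k$ is a convex combination of $0,\hat Q^0,\dots,\hat Q^{k-1}$. Its range over actions therefore has length at most $H+2\sigma+2\le3Z$, and $12\eta Z<1$. If $\eta M_{k-1}$ is admissible, then (6) and Lemma 4.2 give $\|M_k\|_*\le\frac{10}9H+z\le\frac{19}9Z$. Hence $4\eta\|M_k\|_*\le\frac{19}{900}<\frac1{40}$. Induction from $M_0=0$ proves the claim.

*Part 1.* For $1\le k\le L$, the first relation in (5) gives
$$\mathrm{sd}(\hat Q^k-M_k)\le\mathrm{sd}(\hat Q^k-\hat Q^{k-1})+2(k-1)\sigma\le\mathrm{sd}(Q^k-Q^{k-1})+2e+2k\sigma.\tag{7}$$
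By the second relation, $\mathrm{sd}(M_{k+1}-M_k)\le\mathrm{sd}(Q^k-Q^{k-1})+2e$. This bound contains no noise term.

Let $D_k=\|M_{k+1}-M_k\|_*$. Lemma 4.2 gives
$$D_k\le5\eta HD_{k-1}+2\sqrt H\,e\le\tfrac12D_{k-1}+2\sqrt H\,e .$$
Since $D_0\le H+z\le2Z$ and $2^L\ge T$, we get $D_{L-1}\le4Z/T+4\sqrt H\,e$. Now use (7) with $k=L$ and the maximum-norm bound of Lemma 4.2:
$$\mathrm{sd}(\hat Q^L-M_L)\le2\eta HD_{L-1}+2e+\tau\le\frac HT+\tau+3\sqrt H\,e\le\frac Z{\sqrt T}+3\sqrt H\,e .$$

*Part 2.* Let $1\le k\le L$, and let $\pi$ be any policy of the block. By (6) and Lemma 4.2,
$$|M_k-Q_f^\mu|_\rho\le y/9+z,\qquad|Q_f^\pi-Q_f^\mu|_\rho\le y/9.\tag{8}$$
Consequently
$$\big|\langle M_k,Q_f^\pi\rangle_\rho-y^2\big|\le\Big(\frac y9+z\Big)\frac{10y}9+\frac{y^2}9=\frac{19}{81}y^2+\frac{10}9yz\le\frac{y^2}4+20z^2,$$
where we used $\frac{10}9yz\le\frac5{324}y^2+20z^2$. Part 1 of Lemma 4.2 now gives
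$$\eta\big(\tfrac34y^2-20z^2\big)\le J_f(\pi^k)-J_f(\mu)\le\eta\big(\tfrac54y^2+20z^2\big),$$
$$J_f(\pi^+)-J_f(\mu)\ge\eta\,(3y^2-80z^2).$$
Half of the block's policies equal $\pi^+$. Each of the others gains at least $-20\eta z^2$ over $\mu$. Hence $\bar J_f-J_f(\mu)\ge\eta(\frac32y^2-50z^2)$. Subtracting the upper bound for $k=L$ proves part 2.

*Part 3.* Each policy of the block is $\mu[u]$ with $|u|_\rho\le4\eta(\frac{10}9y+z)$, by (8). Lemma 4.2, applied to the reward $c_i$, gives
$$|J_i(\mu[u])-J_i(\mu)|\le\tfrac{10}9H|u|_\rho\le5\eta H(y+z)\le(y+z)/80 .\qquad∎$$

### A.5 Proof of Lemma 4.3

Fix a state and write $\hat Q=\hat Q^L$. The range of $\eta\hat Q$ over actions has length at most 1, and $\exp(t)\le1+t+\frac34t^2$ for $|t|\le1$. Hence
$$\log\langle\mu,\exp(\eta\hat Q)\rangle\le\eta\langle\mu,\hat Q\rangle+\tfrac34\eta^2\,\mathrm{sd}(\hat Q)^2 .$$
We also have $\langle\pi^L,\hat Q\rangle=\langle\mu,\hat Q\rangle+\eta\,\mathrm{cov}(M_L,\hat Q)$. Together these give
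$$\log\langle\mu,\exp(\eta\hat Q)\rangle-\eta\langle\pi^L,\hat Q\rangle\le\eta^2\Big[\mathrm{cov}(\hat Q-M_L,\hat Q)-\tfrac14\mathrm{sd}(\hat Q)^2\Big]\le\eta^2\,\mathrm{sd}(\hat Q-M_L)^2 .$$
The update in Step 4 satisfies $\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(\pi\|\mu')=\eta\langle\pi,\hat Q\rangle-\log\langle\mu,\exp(\eta\hat Q)\rangle$. With part 1 of Lemma A.1, we obtain
$$\langle\pi-\pi^L,\hat Q\rangle\le\frac{\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(\pi\|\mu')}\eta+\eta\Big(\frac{2Z^2}T+18He^2\Big).$$

The performance difference identity (Kakade and Langford, 2002) states that
$$J_f(\pi)-J_f(\pi^L)=H\,\mathbb E_{s\sim\nu_\pi}\langle\pi-\pi^L,Q^L\rangle .$$
Let $\xi$ be the noise in $\hat Q^L$, and put $X_\pi=-\mathbb E_{s\sim\nu_\pi}\langle\pi-\pi^L,\xi\rangle$. Then $|X_\pi|\le2\sigma$. Its conditional mean is zero, because $f$ and $\pi^L$ are fixed before this call. The bias of $\hat Q^L$ contributes at most $2e$ at each state. Thus
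$$J_f(\pi)-J_f(\pi^L)\le\frac H\eta\big[K_\pi(\mu)-K_\pi(\mu')\big]+\frac{HZ}{200T}+\Big(2+\frac{18}{400}\Big)He+HX_\pi .$$
Add part 2 of Lemma A.1, and bound $70\eta z^2$ by $\frac7{20}(HZ/T+e)$ using (4). ∎

### A.6 Proof of Lemma 4.4

For $i\ge1$, we have $|\hat g_i-h_i|\le|\bar J_i-J_i(\mu)|+2\sigma+2\varepsilon\le3Z$, so $\eta|\hat g_i-h_i|\le1$. Also $\log\sum_iq_i\exp(\eta h_i)=\eta\langle p,h\rangle-\mathrm{KL}(p\|q)\le\eta\langle p,h\rangle$. Therefore
$$\log\sum_iq_i\exp(\eta\hat g_i)\le\eta\langle p,h\rangle+\log\sum_ip_i\exp\big(\eta(\hat g_i-h_i)\big)\le\eta\langle p,\hat g\rangle+\eta^2\sum_ip_i(\hat g_i-h_i)^2 .$$
Summed over $j\in I$, the left side telescopes and is at least $\eta\hat D(I)-\log(n+1)$. It remains to bound the two terms on the right.

For the quadratic term, use part 3 of Lemma A.1, together with $2\sigma\le z$ and $\varepsilon^2\sum_{i\ge1}p_i\le2e$:
$$\sum_ip_i(\hat g_i-h_i)^2\le\frac{y^2+z^2}{1600}+16\sigma^2+32e\le\frac{y^2}4+5z^2+32e .$$

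For the linear term, $\langle p,\hat g\rangle\le\langle p,g\rangle+2e+Y$, where $Y$ is the $p$-weighted noise in $\hat g$. Every estimate used in $\hat g$ was obtained after $p$ was chosen. So $Y$ has conditional mean zero, and $|Y|\le\sigma$.

Finally, (4) gives $5\eta z^2+32\eta e+2e\le\frac{HZ}{5T}+3e$. ∎

### A.7 Proof of Theorem 5.1

Let $E=4H\varepsilon$. Two cases are trivial. If $T<H$, then $\Delta_T\ge H$. If $\varepsilon>1$, then $\mathtt{OG}\le H\le E$ and $\mathtt{CV}\le\max_ib_i\le H-\zeta\le\alpha+[E-\alpha-\zeta]_+$. So assume $T\ge H$ and $\varepsilon\le1$. Then $R=1200HZ\ell\ge H+E$.

For $\pi\in\{\pi^*,\pi^\circ\}$, the variables $2HX_\pi^j+Y^j$ are martingale differences bounded by $5H\sigma$. The noise parts of $g_i^j-\hat g_i^j$ are martingale differences bounded by $\sigma$. Apply Azuma's inequality with a union bound over at most $2T^2+n$ events. With probability at least $1-\delta$:

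- for both policies and every interval $I$ of blocks, $\sum_{j\in I}(2HX_\pi^j+Y^j)\le5H\sigma\sqrt{2T\ell}\le4HZ\ell$;
- for every $i$, $\sum_{j\le N}(g_i^j-\hat g_i^j)\le N\varepsilon_0+\sigma\sqrt{2T\ell}\le N\varepsilon_0+R$.

Because the first bound covers all intervals, it applies to the random epochs. Since also $\hat g_i^j\le H+\sigma+1\le R$, condition 2 of Theorem 3.1 holds.

For condition 1, the definitions of $f$, $\lambda$ and $e$ give the identity
$$\frac{\mathcal R(\pi,I)}U=\sum_{j\in I}\Big[2\big(J_{f^j}(\pi)-\bar J_{f^j}\big)-\langle p^j,g^j\rangle-8He_j\Big]+\hat D(I).$$
Insert Lemmas 4.3 and 4.4. The terms $\langle p^j,g^j\rangle$ cancel. The coefficient of $y_j^2$ is $-\eta/4$, and that of $e_j$ is $5H+3-8H\le0$. The terms $K_\pi$ telescope from an initial value of at most $\log|\mathcal A|$. Hence
$$\frac{\mathcal R(\pi,I)}U\le\frac{2H\log|\mathcal A|+\log(n+1)}\eta+HZ+4HZ\ell\le\frac{3H\ell}\eta=R .$$
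Theorem 3.1 now gives the general bounds. The two special cases follow from $\zeta\le H$ and $\varepsilon_0\le\varepsilon$. ∎

### A.8 Proof of Corollary 5.3

The bias bound is the standard one (Lattimore et al., 2020; Jain et al., 2022). The least-squares fit is the linear map
$$(\mathcal Lv)(x)=\sum_{x'\in\mathcal C}\omega(x')\,\phi(x)^\top G_\omega^{-1}\phi(x')\,v(x').$$
It reproduces linear functions of $\phi$. By Jensen's inequality, $|(\mathcal Lv)(x)|\le\|\phi(x)\|_{G_\omega^{-1}}\|v\|_\infty\le\sqrt d\,\|v\|_\infty$. Trajectory reports are unbiased and lie in $[0,H]$. So $\hat Q_i$ has bias at most $(1+\sqrt d)\varepsilon_b$, and $\hat J_i$ is unbiased.

It remains to obtain an almost sure noise bound. Condition on the past, and let $\xi$ be the full noise vector of one call. Put $\sigma_1=H\sqrt{d\iota/(2m)}$ and $\delta_1=\delta/(2T)$. Since $\iota\ge2$, we always have $\|\xi\|_\infty\le H\sqrt d\le\sqrt m\,\sigma_1$. By Hoeffding's inequality and a union bound over the sample averages, the event $\|\xi\|_\infty>\sigma_1$ has probability at most $\delta_1/m$.

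Let $\mathcal B$ be the union of that event with an independent event of probability $\delta_1$. On $\mathcal B$, replace $\xi$ by $\mathbb E[\xi\mid\mathcal B]$. The modified noise still has mean zero. Its norm is at most
$$\sigma_1+\sqrt m\,\sigma_1\,\frac{\delta_1/m}{\delta_1}\le2\sigma_1=\sigma .$$
The modified critic therefore satisfies Assumption 2.1. It agrees with the actual critic on all $T$ calls with probability at least $1-2T\delta_1=1-\delta$. Apply Theorem 5.1 to it. ∎

## B Proof of Theorem 6.1

In each part we draw a hidden parameter $\theta$ uniformly at random. Averaging over $\theta$ then yields a fixed instance with the stated probability. In parts (a) and (b), the constraint is $c_1\equiv1$ with $b_1=0$, and it is reported exactly.

### B.1 Part (a)

Let $k=\lfloor H/2\rfloor\ge H/4$. The states are $1,\dots,k$, an absorbing goal $k+1$ with reward 1, and an absorbing trap. All other rewards are 0, and the start state is 1. In state $j\le k$, a hidden action $\theta_j$ leads to $j+1$ and every other action leads to the trap. Thus $J_0(\pi^*)=\gamma^kH\ge H/2$.

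At call $t\le k$, the *reference answer* is 0 at states $1,\dots,k-t$ and equals the true action value elsewhere. The critic returns the reference answer whenever it is $\varepsilon$-accurate. In all other cases it returns the truth.

Consider the run that always receives reference answers. In this run $\pi_t$ is independent of $\theta_{k-t+1}$. So $w_t=H\pi_t(\theta_{k-t+1}\mid k-t+1)$ has mean $H/|\mathcal A|$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $w_t\le\min(\varepsilon,1)$ for all $t\le\min(k,T)$.

The quantity $w_t$ bounds $J_0(\pi_t)$ and all action values at states $1,\dots,k-t$. On this event, then, the actual run coincides with the reference run for its first $\min(k,T)$ iterates, and each of them has gap at least $H/2-1\ge H/4$. Later gaps are nonnegative, which proves (a).

### B.2 Parts (b)–(d)

Take $S$ states, with $\rho$ and all transitions uniform. Let $\theta\in\{\pm1\}^S$ and $\Delta=x/16$. For $a\in\{\pm1\}$, define
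$$\varphi(s,a)=\tfrac12+\Delta\theta_sa,\qquad\kappa(\pi)=\frac1S\sum_s\theta_s\,\mathbb E_\pi[a\mid s].$$
Then
$$J_\varphi(\pi)=\frac H2+H\Delta\kappa(\pi),\qquad Q_\varphi^\pi(s,a)=\frac H2+\gamma H\Delta\kappa(\pi)+\Delta\theta_sa .$$

**Claim.** *For $S$ large enough, there is a valid critic for $\varphi$ under which, with probability at least $3/4$, $\kappa(\pi_t)\le1/2$ for all $t\le T$.*

*Case $\varepsilon\ge\sigma/\sqrt T$.* When $|\kappa(\pi_t)|\le1/H$, the critic reports the constant $H/2$ for all values. Its error is then at most $2\Delta\le\varepsilon$. Otherwise it reports the truth.

In the run that always receives the constant, $\pi_t$ is independent of $\theta$. So $\kappa(\pi_t)$ has mean 0 and variance at most $1/S$. For $S\ge4TH^2$, Chebyshev's inequality shows that $|\kappa(\pi_t)|\le1/H$ for all $t$ with probability at least $3/4$. On that event the two runs coincide.

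*Case $\varepsilon<\sigma/\sqrt T$.* Given $\theta$, draw independent $Y_{t,s}\in\{\pm\sigma/2\}$ with mean $\Delta\theta_s$. The critic reports $\hat Q(s,a)=A_t+aY_{t,s}$, where $A_t$ is an unbiased random rounding of $H/2+\gamma H\Delta\kappa(\pi_t)$ to an adjacent point of $\frac\sigma4\mathbb Z$. It rounds $J_\varphi(\pi_t)$ in the same way. This critic is unbiased, and its noise is at most $\sigma/4+\sigma/2+\Delta\le\sigma$.

Given the whole array $Y$, the signs $\theta_s$ are independent. Let $\bar\theta_s$ be their conditional means. Then $\mathbb E|\bar\theta_s|$ is the total variation distance between the $T$-fold products of $\mathrm{Bernoulli}(\frac12\pm\frac\Delta\sigma)$. The one-sample KL divergence is at most $10\Delta^2/\sigma^2$, and $\Delta\le\sigma/(16\sqrt T)$. Pinsker's inequality therefore gives $\mathbb E|\bar\theta_s|\le\sqrt5/16<1/4$. By the law of large numbers, $\frac1S\sum_s|\bar\theta_s|\le1/4$ with probability tending to 1 as $S\to\infty$.

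The rounded numbers form one of at most $(4H/\sigma+2)^{2T}$ sequences, a count that does not depend on $S$. For each fixed sequence, $\pi_t$ is a function of $Y$ and the algorithm's random seed. Conditionally on these, Hoeffding's inequality gives
$$\Pr\Big(\kappa(\pi_t)>\frac1S\sum_s|\bar\theta_s|+\frac14\Big)\le\exp(-S/32).$$
A union bound over sequences and iterations proves the claim for large $S$.

**Part (b).** Take $r=\varphi$. The gap of $\pi_t$ is $H\Delta(1-\kappa(\pi_t))$. On the event of the claim, this is at least $Hx/32$.

**Part (c).** Use actions $(a,v)\in\{\pm1\}\times\{0,1\}$, with
$$r=v,\qquad c_1=\varphi-\frac\zeta Hv,\qquad b_1=H\big(\tfrac12+\Delta\big)-\zeta .$$
The value functions of $v$ do not depend on $\theta$. The critic reports them exactly and combines them with its report for $\varphi$, so the claim still applies.

The Slater constant is $\zeta$. The policy $(a,v)=(\theta_s,1)$ is feasible and has reward value $H$. Every policy satisfies
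$$b_1-J_1(\pi)+\frac\zeta H\big(H-J_0(\pi)\big)=H\Delta\big(1-\kappa(\pi)\big).$$
Averaging over $t$ and using the claim proves (c).

**Part (d).** Use the instance of part (c), which now falls under the first case of the claim. Let $\mathcal M_0$ be the same CMDP with $\varphi$ replaced by $\frac12$ and with $b_1$ unchanged. It is feasible, because $\zeta\ge H\Delta$.

The run that always receives the constant $H/2$ for $\varphi$ is exactly the run on $\mathcal M_0$ with an exact critic. In $\mathcal M_0$,
$$b_1-J_1(\pi)=H\Delta-\frac\zeta H\big(H-J_0(\pi)\big).$$
By hypothesis, with probability at least $3/4$ this run therefore has
$$\frac1T\sum_t\big(H-J_0(\pi_t)\big)\ge\frac H\zeta\Big(\frac{H\varepsilon}{16}-\frac{H\varepsilon}{64}\Big)\ge\frac{H^2\varepsilon}{32\zeta}.$$
With probability at least $3/4$ it also coincides with the run on the instance of part (c), where the left side equals $\mathtt{OG}$. Both events hold together with probability at least $1/2$. ∎
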